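# AN EXACT TRANSFER PRINCIPLE FOR SPECTRAL FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We lift a symmetric function $f$ of real sequences to a spectral function $f^\sharp$ of Hermitian matrices by replacing each eigenvalue with a Poisson cloud and averaging. Using Heinävaara's tracial joint spectral measure, we show that on every two-dimensional subspace $f^\sharp$ is exactly an average of two-dimensional sections of $f$. Only measurability and polynomial growth are assumed. In general $f^\sharp$ differs from $f\circ\lambda$, but for norms the two agree up to universal factors. Hölder smoothness of any order, in any symmetric norm, passes from $f$ to $f^\sharp$ with constants independent of the dimension and the norm. For every matrix martingale we construct a commutative martingale, with values in a Bochner space, that reproduces all lifted norms of its values and increments exactly. As a consequence, the dimension-free minimax regret of online linear optimization is the same for the Schatten $p$-norm as for $\ell_p$, for $1\le p<\infty$ and every horizon. The principle fails in dimension three, and its kernel is unique up to mixtures of dilations.

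**Key words.** spectral function, unitarily invariant norm, Poisson process, higher-order smoothness, matrix martingale, online optimization

**AMS subject classifications.** 15A60, 46B20, 47B10, 60G42, 90C25

## 1. Introduction

Let $\mathcal H_n$ be the real vector space of $n\times n$ Hermitian matrices, and let $\lambda(X)$ list the eigenvalues of $X$. Davis [8] proved that the *spectral function* $f\circ\lambda$ is convex whenever $f$ is symmetric and convex. Lewis [17] derived this from a formula for the Fenchel conjugate, and showed that essential smoothness and essential strict convexity are inherited as well. So is differentiability of higher order [5, 18].

The performance of an algorithm, however, depends on constants, measured in a norm suited to the problem. We therefore ask: is there a single mechanism that carries *inequalities* from vectors to matrices, in every unitarily invariant norm and without loss?

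Much is known for the Schatten norms $\|X\|_p=\|\lambda(X)\|_p$, including sharp uniform convexity [6], higher-order differentiability [19], and a sharp martingale convexity inequality [20]. General norms have been treated one property at a time: see [3, 10, 21], the survey [7], and the recent paper [13]. Dimension-free inheritance of strong convexity and smoothness appears as a conjecture in [2]. In online learning, Warmuth [22] asked when a matrix problem is no harder than its diagonal case.

Our answer begins by modifying $f\circ\lambda$. Consider the measure

$$\kappa(dt)=\frac{1-t}{t}\,dt\quad\text{on }(0,1),\qquad \int t^p\,\kappa(dt)=\frac1{p(p+1)}. \tag{1.1}$$

Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes with intensity $\kappa$. The *cloud* $\Pi(X)$ is the summable sequence of all numbers $\lambda_i(X)t$ with $t\in\Pi_i$ and $i\le n$. The *lift* of a symmetric function $f$ is

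$$f^\sharp(X)=\mathbb E f(\Pi(X)). \tag{1.2}$$

For example, $\|\cdot\|_p^p$ lifts to $\|X\|_p^p/(p(p+1))$. For an arbitrary symmetric norm, the lift and the usual matrix norm agree up to universal factors.

The basic fact is that for any $A,B\in\mathcal H_n$ there are random sequences $\mathbf a,\mathbf b$, not depending on $f$, with

$$f^\sharp(xA+yB)=\mathbb E f(x\mathbf a+y\mathbf b)\qquad(x,y\in\mathbb R). \tag{1.3}$$

We prove this in §2 and develop it in four directions.

- *Norms* (§2). The matrix norm induced by a symmetric sequence space $E$ is within a factor 6 of a norm whose two-dimensional subspaces all embed isometrically in $L_2(E)$.
- *Smoothness* (§3). If the $k$th derivative of $f$ is Hölder continuous in the norm of $E$, the same holds for $f^\sharp$ in the induced norm. The constant changes by a factor depending only on $k$. Thus a unitary ideal can be renormed to have a given order of Hölder smoothness if and only if its sequence space can.
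- *Limits* (§4). No construction of this type is exact on three-dimensional subspaces. Exactness on planes forces the intensity to be a mixture of dilates of $\kappa$.
- *Martingales* (§5). Every matrix martingale has a single commutative model, with values in all the spaces $L_p(E)$. The model reproduces every lifted norm of the values and increments, path by path. This includes noncommutative martingales in matrix algebras. The same construction shows that the minimax regrets for the Schatten $p$-norm and for $\ell_p$ are *equal*, after taking the supremum over the dimension.

The analytic input is a theorem of Heinävaara [12], which is the closest earlier work. It gives the analogue of (1.3) for trace functions, and he deduced from it that planes in a Schatten class embed isometrically in $L_p$. We add the passage to nonseparable functions, the joining of planes along a random path, and the converse in §4. Poisson randomization in symmetric spaces is familiar from the Kruglov operator [4]. The martingale theorem is a matrix counterpart of the reduction by Kallenberg and Sztencel [15] of Hilbert space martingales to $\mathbb R^2$.

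Outside the Schatten case our results concern $f^\sharp$. We do not claim them for $f\circ\lambda$ itself.

## 2. Planar sections of lifted functions

Let $\ell_1$ denote the real summable sequences on a countably infinite index set. A function on $\ell_1$ is *symmetric* if it depends only on the multiset of nonzero entries, and *absolutely symmetric* if it also ignores their signs. We call it *admissible* if it is symmetric, Borel, and bounded in absolute value by a polynomial in $\|\cdot\|_1$.

A *symmetric gauge* is an absolutely symmetric norm satisfying $\|\cdot\|_\infty\le\|\cdot\|_E\le\|\cdot\|_1$. We write $E$ for the completion of $\ell_1$ in this norm, and $\|X\|_E=\|\lambda(X)\|_E$.

Let $K_m(z)$ be the sum of the $m$ largest absolute values in $z$. We use the Ky Fan dominance principle: if $K_m(z)\le K_m(w)$ for all $m$, then $f(z)\le f(w)$ for every continuous, convex, absolutely symmetric $f$ on $\ell_1$. For the mapping, marking and superposition theorems for Poisson processes, see [16].

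The nonzero entries of $\Pi(X)$ form a Poisson process on $\mathbb R\setminus\{0\}$. Its intensity $\nu_X$ is given by

$$\int g\,d\nu_X=\int_0^1\operatorname{tr}g(tX)\,\kappa(dt)$$

for nonnegative Borel $g$ with $g(0)=0$. In this notation the main theorem of [12] reads as follows.

**THEOREM 2.1 (Heinävaara).** *For $A,B\in\mathcal H_n$ there is a positive Borel measure $\mu_{A,B}$ on $\mathbb R^2\setminus\{0\}$ such that*

$$\int g(xa+yb)\,\mu_{A,B}(da,db)=\int g\,d\nu_{xA+yB} \tag{2.1}$$

*for all real $x,y$ and all nonnegative Borel $g$ with $g(0)=0$.*

Applying (2.1) to the two coordinates shows that $|a|\le\|A\|_\infty$ and $|b|\le\|B\|_\infty$ almost everywhere, and that

$$\int(|a|+|b|)\,d\mu_{A,B}=\tfrac12(\|A\|_1+\|B\|_1). \tag{2.2}$$

Powers of linear forms span the homogeneous polynomials of each degree. Hence the moments of the finite, compactly supported measure $(a^2+b^2)\mu_{A,B}$ are polynomials in $(A,B)$. It follows that this measure is unique and depends weakly continuously on $(A,B)$. In particular $\mu_{A,B}$ depends measurably on $(A,B)$.

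We first show that a cloud has the same size as its matrix, in all norms at once.

**LEMMA 2.2.** *There are random variables $\eta>0$ and $\zeta\ge1$, whose laws do not depend on $n$ or $X$, such that*

$$\eta K_m(\lambda(X))\le K_m(\Pi(X))\le\zeta K_m(\lambda(X))\quad\text{for all }m. \tag{2.3}$$

*All moments of $\zeta$ are finite, and $(\mathbb E\zeta^2)^{1/2}\le3/2$. If $f$ is continuous, convex and absolutely symmetric, then*

$$f((3-e)\lambda(X))\le f^\sharp(X)\le\mathbb E f(\zeta\lambda(X)). \tag{2.4}$$

*Proof.* Number the eigenvalues so that $s_i=|\lambda_i(X)|$ is nonincreasing, and put $s_i=0$ for $i>n$. Let $\sigma_i$ be the sum of the points of $\Pi_i$, and let $\tau_i$ be the largest point. Define

$$\zeta=\max\Big\{1,\ \sup_m\frac1m\sum_{i\le m}\sigma_i\Big\},\qquad \eta=\inf_m\frac1m\sum_{i\le m}\tau_i .$$

The strong law of large numbers gives $\eta>0$. Summation by parts gives

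$$K_m(\Pi(X))\ge\sum_{i\le m}s_i\tau_i\ge\eta K_m(s).$$

For the upper bound, note that $K_m(z)\le mc+\sum_j(|z_j|-c)_+$ for any $c\ge0$. Also $(s_it-s_m)_+\le(s_i-s_m)_+t$ for $0<t<1$. Taking $c=s_m$ and summing by parts again,

$$K_m(\Pi(X))\le ms_m+\sum_{i\le m}(s_i-s_m)\sigma_i\le\zeta K_m(s).$$

By (1.1), $\sigma_i$ has mean $1/2$, variance $1/6$, and finite moments of all orders. Its running averages form a reversed martingale. By Doob's inequality their maximal deviation $D$ from $1/2$ has all moments finite, with $\mathbb ED^2\le2/3$. Since $\zeta\le\frac12+\max\{\frac12,D\}$,

$$(\mathbb E\zeta^2)^{1/2}\le\tfrac12+\big(\tfrac14+\tfrac23\big)^{1/2}<\tfrac32 .$$

The upper bound in (2.4) follows by dominance. For the lower bound, $\mathbb P(\tau_i\le t)=te^{1-t}$ on $(0,1)$, so $\mathbb E\tau_i=3-e$. Discard all points except the $\tau_i$ and apply Jensen's inequality. □

In particular, $f^\sharp$ is finite for every admissible $f$. We can now prove the transfer principle.

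**THEOREM 2.3.** *For $A,B\in\mathcal H_n$ there is a random pair $(\mathbf a,\mathbf b)$ in $\ell_1\times\ell_1$ such that, for all real $x,y$, the nonzero entries of $x\mathbf a+y\mathbf b$ form a Poisson process with intensity $\nu_{xA+yB}$. Thus (1.3) holds for every admissible $f$.*

*Consequently, if admissible functions $f_i$ and real numbers $x_i,y_i$ satisfy*

$$\sum_{i=1}^m f_i(x_iz+y_iw)\ge0\qquad(z,w\in\ell_1),$$

*then $\sum_{i=1}^m f_i^\sharp(x_iA+y_iB)\ge0$ for all $n$ and all $A,B\in\mathcal H_n$.*

*Proof.* Enumerate a Poisson process with intensity $\mu_{A,B}$ as $(a_j,b_j)_j$, padding with zeros if necessary. By (2.2), $\mathbf a=(a_j)$ and $\mathbf b=(b_j)$ are almost surely summable. Restrict the process to the set where $xa+yb\ne0$ and apply the map $(a,b)\mapsto xa+yb$. The image is Poisson by the mapping theorem, and (2.1) identifies its intensity. For the last assertion, substitute $(\mathbf a,\mathbf b)$ for $(z,w)$ and take expectations. □

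For a symmetric gauge and $1\le p<\infty$, define the *lifted norm*

$$\|X\|_{E,p}=\big(\mathbb E\|\Pi(X)\|_E^p\big)^{1/p}.$$

**COROLLARY 2.4.** *The function $\|\cdot\|_{E,p}$ is a norm on $\mathcal H_n$, and each two-dimensional subspace embeds isometrically in $L_p(E)$. Moreover,*

$$(3-e)\|X\|_E\le\|X\|_{E,p}\le(\mathbb E\zeta^p)^{1/p}\|X\|_E .$$

*For $p\le2$ the ratio of the two constants is less than 6.*

*Proof.* The bounds come from Lemma 2.2. For linearly independent $A,B$, the linear map $xA+yB\mapsto x\mathbf a+y\mathbf b$ carries $\|\cdot\|_{E,p}$ to the norm of $L_p(E)$. This proves the triangle inequality as well. □

Moduli of convexity and smoothness are computed on planes. Those of $\|\cdot\|_{E,2}$ are therefore no worse than those of $L_2(E)$, which are equivalent to the moduli of $E$ [9].

General complex matrices, with norms computed from singular values, are covered by the real-linear dilation

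$$\widehat X=\begin{pmatrix}0&X\\X^*&0\end{pmatrix}.$$

It satisfies $\|X\|_E\le\|\widehat X\|_E\le2\|X\|_E$ and $\|\widehat X\|_p^p=2\|X\|_p^p$.

## 3. Smoothness of arbitrary order

Fix an integer $k\ge1$ and $0<\alpha\le1$, and put $r=k+\alpha$. Constants $C_k$ depend only on $k$.

A function $F$ on a real normed space has *line constant* $L$ if each restriction $\varphi(t)=F(X+tH)$ is $C^k$ and satisfies

$$|\varphi^{(k)}(s)-\varphi^{(k)}(t)|\le L\|H\|^r|s-t|^\alpha. \tag{3.1}$$

This property is preserved by translations and convex combinations. By the Arzelà–Ascoli theorem it also survives limits that are locally uniform on lines. It holds whenever $D^kF$ is $\alpha$-Hölder with constant $L$. The converse is standard (cf. [11]), but we need a constant independent of the space, so we include the argument.

**LEMMA 3.1.** *A continuous function $F$ with line constant $L$ is $k$ times Fréchet differentiable, and*

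$$\|D^kF(X)-D^kF(Z)\|\le C_kL\|X-Z\|^\alpha .$$

*Proof.* Suppose first that the space is finite-dimensional and $F$ is smooth. Let $P_X$ be the Taylor polynomial of degree $k$ at $X$. By (3.1),

$$|F(Y)-P_X(Y)|\le L\|Y-X\|^r. \tag{3.2}$$

Put $\delta=\|X-Z\|>0$ and take $\|H\|\le1$. At the points $X+j\delta H/k$, for $0\le j\le k$, the polynomial $P_X-P_Z$ is bounded by $(1+2^r)L\delta^r$. Its $k$th difference over these points equals

$$(\delta/k)^k\big(D^kF(X)-D^kF(Z)\big)[H,\dots,H].$$

Hence $|(D^kF(X)-D^kF(Z))[H,\dots,H]|\le(2k)^k(1+2^{k+1})L\delta^\alpha$. Polarization gives the assertion, at the cost of a factor $k^k/k!$.

For continuous $F$ in finite dimensions, apply this to mollifications of $F$, which have the same line constant, and pass to the limit by Arzelà–Ascoli.

In general, restricting to finite-dimensional subspaces defines multilinear forms $D^jF(X)$ for $j\le k$, satisfying (3.2) and the asserted estimate. These forms are bounded, because (3.2) and continuity make $P_X$ bounded near $X$. Integrating the estimate along segments shows that they are successive Fréchet derivatives. □

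**THEOREM 3.2.** *Let $\|\cdot\|_E$ be a symmetric gauge. Suppose that $f$ is symmetric and continuous on $(\ell_1,\|\cdot\|_E)$, with line constant $L$. Then for every $n$ the lift $f^\sharp$ is $C^k$ on $\mathcal H_n$, and*

$$\big|\big(D^kf^\sharp(X)-D^kf^\sharp(Z)\big)[H_1,\dots,H_k]\big|\le C_kL\,\|X-Z\|_E^\alpha\prod_{i=1}^k\|H_i\|_E .$$

*If $f$ is convex, so is $f^\sharp$.*

*Proof.* By Lemma 3.1, $f$ and its first $k$ derivatives grow polynomially. Thus $f$ is admissible, and $f^\sharp$ is continuous by (1.2) and dominated convergence.

Apply Theorem 2.3 to a pair $(X,H)$. It gives

$$\varphi(t):=f^\sharp(X+tH)=\mathbb E f(\mathbf a+t\mathbf b),$$

which proves the statement about convexity. All moments of $\|\mathbf a\|_E$ and $\|\mathbf b\|_E$ are finite, so we may differentiate under the expectation. By Lemma 2.2,

$$|\varphi^{(k)}(s)-\varphi^{(k)}(t)|\le L|s-t|^\alpha\,\mathbb E\|\mathbf b\|_E^r\le L\,(\mathbb E\zeta^{k+1})\,\|H\|_E^r|s-t|^\alpha .$$

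Now apply Lemma 3.1 on $(\mathcal H_n,\|\cdot\|_E)$. □

Let $C_E$ be the unitary ideal of $E$, that is, the completion of the finitely supported complex matrices in $\|\cdot\|_E$.

**COROLLARY 3.3.** *The space $C_E$ has an equivalent norm whose $r$th power has an $\alpha$-Hölder $k$th derivative if and only if $E$ has such a norm. In that case the norm on $C_E$ can be chosen unitarily invariant.*

*Proof.* Restriction to real diagonal matrices gives one implication.

Conversely, let $\rho$ be such a norm on $E$. Let $f_m$ be the average of $\rho^r$ over the signed permutations of the first $m$ coordinates. These functions have a common line constant and are uniformly Lipschitz on bounded sets. Since $E$ is separable, a subsequence converges pointwise to a function $f$ with the same line constant. The limit is invariant under finite signed permutations, and hence is absolutely symmetric by continuity. It is convex, homogeneous of degree $r$, and equivalent to $\|\cdot\|_E^r$. Thus $f^{1/r}$ is a multiple of an equivalent symmetric gauge.

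Put $F(X)=f^\sharp(\widehat X)$, which is unchanged by adding zero rows and columns to $X$. By Corollary 2.4, $F^{1/r}$ extends to an equivalent unitarily invariant norm on $C_E$. By Theorem 3.2, $F$ has a line constant on finite matrices that does not depend on their size. This passes to the completion, and Lemma 3.1 finishes the proof. □

## 4. Examples, and the limits of the principle

The separable function $\sum_jg(z_j)$ lifts to the trace function $\int\operatorname{tr}g(tX)\,\kappa(dt)$. This is the setting of [12]. In particular,

$$\|X\|_{\ell_p,p}^p=\frac{\|X\|_p^p}{p(p+1)}, \tag{4.1}$$

so for $\ell_p$ Theorem 3.2 concerns the Schatten norm itself (cf. [19]).

Nonseparable lifts can also be explicit. The function $\|z\|_2^4$ lifts to $\frac1{36}(\operatorname{tr}X^2)^2+\frac1{20}\operatorname{tr}X^4$. With $s_i=|\lambda_i(X)|$, the supremum norm lifts to

$$\int_0^\infty\Big[1-\prod_{i:\,s_i>u}\frac{u}{s_i}\,e^{1-u/s_i}\Big]\,du .$$

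Functions of finitely many variables can be lifted too. Let $R$ be a random matrix with $N\ge n$ rows and countably many independent columns, each uniform on $\{\pm e_1,\dots,\pm e_N\}$. Take $R$ independent of the clouds. For a Borel function $f$ of polynomial growth on $\mathbb R^N$, set $f_N^\sharp(X)=\mathbb E f(R\,\Pi(X))$. Since $R$ is linear, (1.3) holds for $f_N^\sharp$ with the pair $(R\mathbf a,R\mathbf b)$.

**PROPOSITION 4.1.** *Let $\gamma=\log(2N)/\log(1+N/n)$. For every absolutely symmetric norm on $\mathbb R^N$ and $1\le p<\infty$,*

$$\frac{3-e}{e}\,\|\lambda(X)\|\le\big(\mathbb E\|R\,\Pi(X)\|^p\big)^{1/p}\le C_p\,\gamma\,\|\lambda(X)\|,$$

*where $\lambda(X)$ is padded with zeros and $C_p$ depends only on $p$.*

*Proof.* Use the notation of Lemma 2.2. Keep the point $\tau_i$ if it is sent to a different coordinate from each of $\tau_1,\dots,\tau_{i-1}$. This happens with probability $(1-1/N)^{i-1}\ge1/e$. Averaging over the signs of all other points, and then applying Jensen's inequality as before, gives the lower bound.

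Let $\Lambda_j$ be the sum of the points of $\Pi_1,\dots,\Pi_n$ sent to coordinate $j$, and let $\Lambda=\max_j\Lambda_j$. Separating the indices $i\le m$ from the rest gives

$$K_m(R\,\Pi(X))\le\sum_{i\le m}s_i\sigma_i+ms_m\Lambda\le(\zeta+\Lambda)K_m(s).$$

Put $\theta=\log(1+N/n)$. Since $e^{\theta t}-1\le tN/n$ on $(0,1)$,

$$\mathbb Ee^{\theta\Lambda_j}=\exp\Big(\frac nN\int(e^{\theta t}-1)\,\kappa(dt)\Big)\le e^{1/2}.$$

Thus $\mathbb P(\theta\Lambda>\log N+u)\le e^{1/2-u}$. As $\gamma\ge1$, the upper bound follows. □

The proof of Theorem 3.2 therefore applies to $f_N^\sharp$, with an extra factor $\gamma^r$. The number $\gamma$ is bounded when $N\ge n^2$, and is $O(\log 2n)$ when $N=n$.

Could a different cloud do better? Let $\Pi'$ be any random summable sequence with entries in a fixed interval $[0,c]$, not necessarily Poisson. Let $\kappa'$ be the intensity of its nonzero entries, and assume $0<\int t\,d\kappa'<\infty$. Define $\Pi'(X)$ by concatenating the sequences $\lambda_i(X)\Pi_i'$, where the $\Pi_i'$ are independent copies of $\Pi'$. Call this rule *exact* on a subspace $\mathcal V$ if some random linear map $\mathcal V\to\ell_1$ sends each $X$ to a sequence distributed as $\Pi'(X)$, up to order and zeros.

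**THEOREM 4.2.** *Let $\mathcal S_2$ be the three-dimensional space of real symmetric $2\times2$ matrices.*

(i) *No such rule is exact on $\mathcal S_2$.*

(ii) *If the rule is exact on every plane in $\mathcal S_2$, then $\kappa'=\int\kappa_u\,\rho(du)$ for a positive measure $\rho$ on $(0,c]$, where $\kappa_u$ is the image of $\kappa$ under $t\mapsto ut$. In particular, $\kappa'$ has infinite mass. Conversely, Poisson clouds with such an intensity are exact on every plane in every $\mathcal H_n$.*

Part (i) is the three-dimensional obstruction noted in [12]; we give the short argument.

*Proof.* Put $m_k=\int t^k\,d\kappa'$, $S=\operatorname{diag}(1,-1)$ and $J=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

(i) Consider the intensity of the triples of entries in the images of $I,S,J$. After division by $2m_4$, it is a positive measure on $\mathbb R^3$ satisfying

$$\int(xa+yb+zd)^4=x^4+6x^2(y^2+z^2)+(y^2+z^2)^2 .$$

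Hence $a^4,b^4,d^4,a^2b^2,a^2d^2$ each have integral $1$, while $b^2d^2$ has integral $1/3$. This gives $\int(2a^2-b^2-d^2)^2=-4/3$, which is impossible.

(ii) For $0<\varepsilon<1$, let $\mu_\varepsilon$ be the intensity of the pairs of entries in the images of $I+\varepsilon S$ and $J$. It is supported where $a\ge0$, because $I+\varepsilon S$ is positive definite. The eigenvalues of $x(I+\varepsilon S)+yJ$ are $x\pm(y^2+\varepsilon^2x^2)^{1/2}$. Expanding their power sums gives

$$\int Q\,d\mu_\varepsilon=m_k\Big[Q(1,1)+Q(1,-1)+\frac{\varepsilon^2}{2}\int_{-1}^1\partial_a^2Q(1,s)\,ds\Big]+O(\varepsilon^4) \tag{4.2}$$

for $Q=(xa+yb)^k$, and hence for every homogeneous polynomial of degree $k\ge1$.

Take $Q=a^kg(b/a)$ with $g(s)=(1-s^2)^2$ and $k\ge4$. Then

$$\partial_a^2Q(1,s)=k(k-1)g-2(k-1)sg'+s^2g''.$$

Integration by parts shows that its integral is $k(k+1)\int_{-1}^1g=\frac{16}{15}k(k+1)$.

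Write $c_k=k(k+1)m_k$, and let $P(a)=\sum_jp_ja^j$ be any polynomial that is nonnegative on $[0,\infty)$. By (4.2),

$$0\le\int(a^2-b^2)^2P(a)\,d\mu_\varepsilon=\frac{8\varepsilon^2}{15}\sum_jp_jc_{j+4}+O(\varepsilon^4).$$

Let $\varepsilon\to0$. By the Stieltjes moment theorem, $c_{j+4}=\int u^j\rho_0(du)$ for a positive measure $\rho_0$ on $[0,\infty)$. Since $m_k\le c^{k-1}m_1$, it is supported in $[0,c]$.

Set $\rho=u^{-4}\rho_0$ on $(0,c]$. By (1.1), the measures $\kappa'$ and $\int\kappa_u\,\rho(du)$ have the same moments of every order $k\ge5$. After multiplication by $t^5$ they are finite and compactly supported, so they coincide.

For the converse, repeat the proof of Theorem 2.3 with the corresponding mixture of dilates of $\mu_{A,B}$. □

## 5. Martingales and online optimization

Each step of a matrix process lies in a plane, namely the span of the current value $X$ and the increment $H$. We will join the models of these planes. The martingale property survives because, although $\mu_{X,H}$ is nonlinear in $H$, its conditional mean is linear.

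By (2.1), the part of $\mu_{X,H}$ on $\{a\ne0\}$ disintegrates as $\nu_X(da)\,q_{X,H}(a,db)$. The probability kernel $q$ can be chosen jointly Borel in $(X,H,a)$ [14]. Let $\beta_{X,H}$ be the remaining part, on $\{a=0\}$, viewed as a measure in $b$. Write $P_\lambda$ for the spectral projections of $X$.

**LEMMA 5.1.** *There are functions $0\le w_\lambda\le1$, depending on $X$ but not on $H$, such that for $\nu_X$-almost every $a$,*

$$\int b\,q_{X,H}(a,db)=m_{X,H}(a):=\sum_{\lambda\ne0}w_\lambda(a)\operatorname{tr}(P_\lambda H).$$

*Proof.* Let $g$ be smooth with compact support in $\mathbb R\setminus\{0\}$, and let $G(s)=\int_0^sg$. By (2.1),

$$\int G(a+yb)\,d\mu_{X,H}=\int_0^1\operatorname{tr}G(t(X+yH))\,\kappa(dt).$$

We may differentiate at $y=0$, by (2.2) and dominated convergence. The result is

$$\int b\,g(a)\,d\mu_{X,H}=\sum_{\lambda\ne0}\operatorname{tr}(P_\lambda H)\int_0^1g(t\lambda)\,t\,\kappa(dt).$$

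The image of $t\,\kappa(dt)$ under $t\mapsto t\lambda$ is dominated by $\nu_X$. Take $w_\lambda$ to be its density. □

Let $(M_k)_{k\ge0}$ be an integrable process in $\mathcal H_n$ with $M_0=0$, adapted to a filtration $(\mathcal F_k)$ on $\Omega$. Write $\Delta M_k=M_k-M_{k-1}$ and $D_k=\mathbb E[\Delta M_k\mid\mathcal F_{k-1}]$. Consider the condition

$$\operatorname{tr}(M_{k-1}^{\,j}D_k)=0\quad\text{for all }j,k\ge1. \tag{5.1}$$

Any martingale, preceded by a zero term, satisfies (5.1). So does any Hermitian *noncommutative martingale*, meaning a deterministic sequence adapted to increasing unital $*$-subalgebras, with each increment trace-orthogonal to the preceding subalgebra.

Let $\mathbb T=(\mathbb R/\mathbb Z)^{\mathbb N}$ with Haar measure. On $\Omega\times\mathbb T$ we use the filtration $\mathcal G_k=\mathcal F_k\otimes\sigma(v_1,\dots,v_k)$. Below, $L_p(E)$ means $L_p(\mathbb T;E)$, formed over a second copy of $\mathbb T$.

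**THEOREM 5.2.** *There is a $(\mathcal G_k)$-adapted process $(Y_k)$ with $Y_0=0$, integrable with values in $L_p(\ell_1)$ for every $1\le p<\infty$, that has the following properties.*

(i) *Almost surely, for all $k$, all real $x,y$, all $p$ and all symmetric gauges,*

$$\|xY_{k-1}+yY_k\|_{L_p(E)}=\|xM_{k-1}+yM_k\|_{E,p}.$$

(ii) *If (5.1) holds, then $(Y_k)$ is a martingale.*

(iii) *In all cases, $\big\|\mathbb E[\Delta Y_k\mid\mathcal G_{k-1}]\big\|_{L_p(\ell_p)}\le\|D_k\|_{\ell_p,p}$ almost surely.*

*Proof.* First fix a path $(M_k)$. We construct random sequences $z_k\in\ell_1(\mathbb N\times\mathbb N)$, supported in the first $k$ rows, starting from $z_0=0$. All the randomness at step $k$ is read from the coordinate $u_k$ of a point $u\in\mathbb T$.

Put $X=M_{k-1}$ and $H=\Delta M_k$. To each nonzero entry $a$ of $z_{k-1}$, add an independent increment with law $q_{X,H}(a,\cdot)$. Fill row $k$ with an independent Poisson process of intensity $\beta_{X,H}$. Leave the other entries zero. These operations can be chosen jointly Borel in the path and $u$ [14].

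Suppose inductively that the nonzero entries of $z_{k-1}$ are Poisson with intensity $\nu_X$. By marking and superposition, the nonzero pairs of entries of $(z_{k-1},\Delta z_k)$ are Poisson with intensity $\mu_{X,H}$. As in Theorem 2.3, the nonzero entries of $xz_{k-1}+yz_k$ are then Poisson with intensity $\nu_{xM_{k-1}+yM_k}$. The case $(x,y)=(0,1)$ continues the induction.

Next, read from each $u_l$ a further independent random sign $\epsilon_l$, and multiply row $l$ of every $z_k$ by it. Call the result $\tilde z_k(\omega,u)$. Define $Y_k(\omega,v)$ to be the function

$$u\mapsto\tilde z_k(\omega,u+v).$$

For each fixed $(\omega,v)$, translation by $v$ preserves Haar measure. This proves (i). Integrability follows from Corollary 2.4.

It remains to compute $\mathbb E[\Delta Y_k\mid\mathcal G_{k-1}]$. By Fubini's theorem we may work entry by entry, for almost every $u$. Given $\mathcal G_{k-1}$ and $\mathcal F_k$, the variable $u_k+v_k$ is uniform. Averaging over it annihilates row $k$, because of the sign $\epsilon_k$. For an entry in row $l<k$ at which $z_{k-1}$ equals $a\ne0$, Lemma 5.1 gives the average increment $\epsilon_lm_{X,H}(a)$. The exceptional set in that lemma almost surely contains no entry of $z_{k-1}$.

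Now average over $H$ given $\mathcal F_{k-1}$. By linearity the result is $\epsilon_lm_{X,D_k}(a)$. Under (5.1), $\operatorname{tr}(P_\lambda D_k)=0$ for every $\lambda\ne0$, which proves (ii).

In general, Campbell's formula and Jensen's inequality give

$$\big\|\mathbb E[\Delta Y_k\mid\mathcal G_{k-1}]\big\|_{L_p(\ell_p)}^p=\int|m_{X,D_k}|^p\,d\nu_X\le\int|b|^p\,d\mu_{X,D_k}=\|D_k\|_{\ell_p,p}^p .$$

This is (iii). □

Under (5.1), the same computation shows that $\tilde z_k$ is itself an $\ell_1$-valued martingale on $\Omega\times\mathbb T$. Its values and increments match those of $M$ in all symmetric gauges, up to the random factors in (2.3). We do not claim deterministic bounds for those factors.

Since $L_p(\ell_p)$ is an ordinary $L_p$ space, (4.1) gives the following.

**COROLLARY 5.3.** *Let $1\le p<\infty$. Any inequality that holds for all martingales with values in $L_p$ spaces, and involves only the norms of their values and increments, holds with the same constants for the Schatten $p$-norms of every process satisfying (5.1).*

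For instance, let $\mathcal E$ be a trace-preserving conditional expectation and let $1<p\le2$. The process $0,\mathcal EX,X$ yields the matrix case of the Ricard–Xu inequality [20],

$$\|\mathcal EX\|_p^2+(p-1)\|X-\mathcal EX\|_p^2\le\|X\|_p^2 .$$

We end with online linear optimization in a finite-dimensional normed space $\mathcal X$. In round $k$ a player chooses $w_k$ in the dual unit ball, and then observes $x_k$ in the unit ball. The regret after $T$ rounds is $\|\sum_kx_k\|-\sum_k\langle w_k,x_k\rangle$. By [1], its minimax value is

$$V_T(\mathcal X)=\sup\ \mathbb E\Big[\Big\|\sum_{k=1}^Tx_k\Big\|-\sum_{k=1}^T\big\|\mathbb E[x_k\mid\mathcal F_{k-1}]\big\|\Big], \tag{5.2}$$

where the supremum is over adapted processes in the unit ball. The formula is stated there for natural filtrations. Enlarging the filtration can only lower the expectation, so the supremum is unaffected.

**THEOREM 5.4.** *For every $1\le p<\infty$ and every horizon $T$,*

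$$\sup_nV_T(\mathcal H_n,\|\cdot\|_p)=\sup_nV_T(\mathbb R^n,\|\cdot\|_p).$$

*Proof.* Diagonal processes in (5.2) show that the left side is at least the right side.

For the reverse inequality, take an adapted matrix process $(x_k)$ in the unit ball and apply Theorem 5.2 to $M_k=x_1+\dots+x_k$. Set

$$\xi_k=(p(p+1))^{1/p}\,\Delta Y_k .$$

By (4.1) and part (i), each $\xi_k$ lies in the unit ball of $L_p(\mathbb T\times\mathbb N^2)$, and $\|\sum_k\xi_k\|=\|M_T\|_p$. By part (iii), the conditional mean of $\xi_k$ has norm at most that of $x_k$. Thus the expectation in (5.2) is at least as large for $(\xi_k)$ as for $(x_k)$.

Average over successively finer finite partitions of $\mathbb T$, and keep increasing finite sets of indices in $\mathbb N^2$. This produces linear contractions $Q_m$ converging strongly to the identity, each with range isometric to some $(\mathbb R^N,\|\cdot\|_p)$. The process $(Q_m\xi_k)_k$ is allowed in (5.2) for that space. By dominated convergence its value tends to that of $(\xi_k)$. □

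The isometry $X\mapsto2^{-1/p}\widehat X$ gives the same equality for rectangular complex matrices.
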